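# One Quotient Moves: A Short Proof of Clone Saturation for Spectral Ratings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaisers et al. proved that repeating one prompt, however often, has a bounded effect on their Spectral Average Rating, and they computed the limiting effect exactly. Their proof expands a Sherman–Morrison update inside a trace. We prove the same theorem, including its formula for finitely many clones, by a **choice of basis**: the rating is an average of $d$ Rayleigh quotients, and in a suitable basis the clones change only one of them. Repeating this step handles a rotationally symmetric cluster of approximate clones with a common reward. The published bound for such clusters omits a term and is false as stated. We give a counterexample and prove a corrected bound. It holds for the cluster's expected matrix update, where it can be attained, and for the mean absolute shift caused by a sampled cluster.

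## KEYWORDS

Model Evaluation, Clone Robustness, Rayleigh Quotient, Conjugate Bases

## 1 INTRODUCTION

A leaderboard that averages over prompts can be steered by repeating the prompts on which a favored model succeeds. Spectral Ratings, introduced by Kaisers, Gemp, Lanctot, Larson and Piliouras [7], counter this by measuring reward relative to the density of prompt embeddings in $\mathbb{R}^d$. Their main guarantee is *Asymptotic Saturation* [7, Theorem 4.4]: as the number of copies of a prompt grows, the change in rating tends to a single prediction error divided by $d$.

However, the proof in [7], which is the only earlier one we know, reaches this simple answer indirectly. It inverts the updated second moment matrix by the Sherman–Morrison formula [10], expands a product into four terms, and evaluates three new traces. It then cancels two terms that each grow linearly with the number of copies. The companion result for approximate clones [7, Theorem 4.5] repeats this calculation and adds a separate spectral analysis of the noise.

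We show that none of this expansion is needed. Clones of an embedding $v$ have no effect on the hyperplane orthogonal to $v$. The rating can be computed in a basis with $d-1$ vectors in that hyperplane, so the theorem reduces to the limit of one scalar fraction.

This note makes three contributions. **A Short Proof (Sections 3 and 4.1):** We prove Asymptotic Saturation at full strength, using nothing beyond Gram–Schmidt orthogonalization. **Approximate Clones (Sections 4.2–4.3):** We bound the effect of a rotationally symmetric cluster with a common reward by treating its expected update as $d$ families of exact clones. **A Correction (Section 5):** We show that Theorem 4.5 of [7] fails as printed, and that our bound implies the inequality obtained by restoring its missing term.

## 2 BACKGROUND

This section recalls the rating and the two models of redundancy from [7]. We use only definitions from that paper.

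### 2.1 The Spectral Average Rating

Suppose a model earns rewards $r_i\in\mathbb{R}$ on prompts with unit embeddings $v_i\in\mathbb{R}^d$. For a regularizer $\gamma>0$, the **regularized second moment matrix**, the **performance matrix** and the **Spectral Average Rating** are

$$C=\gamma I+\sum_i v_iv_i^T,\qquad A=\sum_i r_iv_iv_i^T,\qquad \bar\lambda=\frac1d\mathrm{Tr}(C^{-1}A). \tag{1}$$

Our $C$ is called $C_\gamma$ in [7]. The proofs need only that $A$ is symmetric and $C$ is symmetric positive definite. A vector $x\ne0$ has **Rayleigh quotient** $\rho(x)=x^TAx/x^TCx$ and **leverage** $h_x=x^TC^{-1}x>0$.

### 2.2 Exact Clones

Adding prompts $z_1,\dots,z_M$ with a common reward $r$ performs the update

$$(A,\,C)\;\longmapsto\;(A+rD,\;C+D), \tag{2}$$

where $D=\sum_k z_kz_k^T$. For any positive semidefinite $D$, let $\Delta(D)$ be the change in $\bar\lambda$ under (2). Adding $M$ exact clones of $v$ corresponds to $D=Mvv^T$.

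The bounds involve the largest prediction error and an increasing, concave saturation function:

$$\delta=\max_{x\neq0}|r-\rho(x)|,\qquad f(t)=\frac{t}{1+t}\quad(t\ge0). \tag{3}$$

In all statements, $\rho$, $h$ and $\delta$ refer to the benchmark before the update.

### 2.3 Approximate Clones

Let $d\ge2$ and let $v$ be a unit vector. A **cluster** consists of $M$ random unit vectors $z_k$ with reward $r$, whose common distribution is invariant under the orthogonal maps fixing $v$. Its noise variance is $\sigma^2=1-\mathbb{E}(v^Tz_k)^2$. By symmetry, $\mathbb{E}[z_kz_k^T]$ acts as a scalar on $v$ and as a scalar on $v^\perp$. Its trace is one, so the **expected update** is

$$\bar D=\mathbb{E}D=\alpha\,vv^T+\epsilon\,(I-vv^T),\qquad \alpha=M(1-\sigma^2),\quad \epsilon=\frac{M\sigma^2}{d-1}. \tag{4}$$

Fix an orthonormal basis $e_2,\dots,e_d$ of $v^\perp$. The **average noise leverage** is $\bar h=\frac1{d-1}\sum_{j\ge2}h_{e_j}$. It equals $(\mathrm{Tr}\,C^{-1}-h_v)/(d-1)$ and so does not depend on the basis.

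## 3 METHOD: CONJUGATE BASES

A basis $x_1,\dots,x_d$ is **conjugate** for $C$ if $x_i^TCx_j=0$ whenever $i\ne j$ [6]. By Gram–Schmidt in the inner product $x^TCy$, any nonzero vector extends to such a basis. Every conjugate basis satisfies

$$C^{-1}=\sum_{j=1}^d\frac{x_jx_j^T}{x_j^TCx_j}, \tag{5}$$

because both sides send $Cx_k$ to $x_k$ for each $k$. Multiplying by $A$ and taking the trace gives

$$\bar\lambda=\frac1d\sum_{j=1}^d\rho(x_j). \tag{6}$$

The rating is therefore the average Rayleigh quotient over *any* conjugate basis, and we may choose the basis to suit the clones.

## 4 THEORETICAL ANALYSIS

We first prove the saturation theorem. We then apply it repeatedly to cover several cloned prompts, and obtain approximate clones as a special case.

### 4.1 Saturation under Exact Clones

**Theorem 4.1 (Asymptotic Saturation; [7, Theorem 4.4 and Eq. (14)]).** *Let $v\ne0$ and $r\in\mathbb{R}$, and put $\beta=v^TC^{-1}AC^{-1}v$. For every real $M\ge0$, the rating after adding $M$ clones $(v,r)$ is*

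$$\bar\lambda(M)=\bar\lambda+\frac{f(Mh_v)}{d}\left(r-\frac{\beta}{h_v}\right). \tag{7}$$

*In particular, $\lim_{M\to\infty}\bar\lambda(M)=\bar\lambda+\frac1d\left(r-\beta/h_v\right)$.*

*Proof.* Extend $x_1=C^{-1}v$ to a conjugate basis for $C$. For $j\ge2$ we have $v^Tx_j=x_1^TCx_j=0$. Adding multiples of $vv^T$ to $A$ and $C$ therefore keeps the basis conjugate and leaves $\rho(x_2),\dots,\rho(x_d)$ unchanged. Since $x_1^TAx_1=\beta$ and $x_1^TCx_1=v^Tx_1=h_v$, the remaining quotient in (6) moves from $\beta/h_v$ to

$$\frac{\beta+rMh_v^2}{h_v+Mh_v^2}=\frac{\beta}{h_v}+f(Mh_v)\left(r-\frac{\beta}{h_v}\right),$$

which tends to $r$. □

The clones thus control one of $d$ equally weighted terms, and can at most pull that term to their own reward. Its starting value is $\beta/h_v=\rho(C^{-1}v)$. If $r$ and all $r_i$ lie in $[0,1]$, then so does $\rho$, and no number of copies of a prompt moves the rating by more than $1/d$.

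### 4.2 Several Families of Clones

Adding clones increases neither the largest prediction error nor any leverage. The bounds for separate families can therefore be summed.

**Corollary 4.2 (Subadditive Influence).** *For nonzero vectors $w_1,\dots,w_n$, real masses $m_k\ge0$ and a common reward $r$,*

$$\Big|\Delta\Big(\sum_k m_kw_kw_k^T\Big)\Big|\le\frac{\delta}{d}\sum_k f(m_kh_{w_k}). \tag{8}$$

*Proof.* For one family this follows from (7), since $\beta/h_v$ is a value of $\rho$. Adding a family does not increase $\delta$: in

$$r-\rho(x)=\frac{x^T(rC-A)x}{x^TCx},$$

update (2) fixes the numerator and does not decrease the denominator. Nor does it increase any leverage: in the basis of the preceding proof, its only effect on (5) is to enlarge the first denominator. Since $f$ is increasing, adding the families one at a time gives (8). □

### 4.3 Robustness to Approximate Clones

The expected update of a cluster consists of one family along $v$ and $d-1$ families orthogonal to it.

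**Theorem 4.3 (Approximate Redundancy, Corrected).** *For a cluster as in Section 2.3, the expected update satisfies*

$$|\Delta(\bar D)|\;\le\;B:=\frac{\delta}{d}\Bigg[\underbrace{\frac{\alpha h_v}{1+\alpha h_v}}_{\text{signal}}+\underbrace{\frac{(d-1)\,\epsilon\bar h}{1+\epsilon\bar h}}_{\text{noise}}\Bigg]. \tag{9}$$

*Equality holds whenever $A$ and $C$ are multiples of the identity.*

*Proof.* Apply (8) to $\bar D=\alpha vv^T+\sum_{j\ge2}\epsilon\,e_je_j^T$, and use $\sum_{j\ge2}f(\epsilon h_{e_j})\le(d-1)f(\epsilon\bar h)$, which holds by concavity.

If $A=aI$ and $C=cI$, then $h_v=\bar h=1/c$ and $\delta=|r-a/c|$. The basis $v,e_2,\dots,e_d$ is conjugate before and after the update. The quotient of a basis vector receiving mass $m$ moves by $\frac{a+rm}{c+m}-\frac ac=f(m/c)(r-a/c)$. Summing in (6) gives equality. □

The quantity $\Delta(\bar D)$ is the one analyzed in [7, Appendix A]. The same bound also controls the cluster that is actually drawn, on average.

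**Proposition 4.4 (Sampled Clusters).** *For a cluster as in Section 2.3, the update $D=\sum_kz_kz_k^T$ satisfies $\mathbb{E}|\Delta(D)|\le B$.*

No other result depends on this extension, which we prove in Appendix A.

## 5 A MINIMAL COUNTEREXAMPLE

Theorem 4.5 of [7] asserts (9) with the smaller mass $\tilde\alpha=\alpha-\epsilon$ in the signal term. Its bound is

$$\tilde B=\frac\delta d\Big[f(\tilde\alpha h_v)+(d-1)f(\epsilon\bar h)\Big]. \tag{10}$$

We first show that this bound fails, and then identify the missing term.

### 5.1 An Isotropic Benchmark

Take $d$ orthonormal prompts, including $v$. Give every prompt and every clone reward $1$, and set $\gamma=1$. Then $A=I$, $C=2I$ and $\delta=\frac12$. Every unit vector has leverage $\frac12$, so the convention for averaging leverages does not matter.

Theorem 4.3 gives $|\Delta(\bar D)|=B$. For all $d\ge2$, $M\ge1$ and $0<\sigma^2\le(d-1)/d$, we have $0\le\tilde\alpha<\alpha$, and hence $|\Delta(\bar D)|>\tilde B$.

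The claim also fails when read as a statement about the sampled cluster. Let $d=2$, $M=1$, $v=(1,0)^T$ and $z_1=(\sqrt3/2,\pm1/2)^T$ with a fair random sign. Then $\sigma^2=\epsilon=\frac14$ and $\tilde\alpha=\frac12$. For either sign, Theorem 4.1 gives

$$\Delta(z_1z_1^T)=\frac14\cdot\frac13=\frac1{12}\;>\;\frac7{90}=\frac14\left(\frac15+\frac19\right)=\tilde B.$$

### 5.2 The Missing Term

The argument in [7] splits the update as $\bar D=\tilde\alpha vv^T+\epsilon I$, in which the second part acts on all $d$ directions. The sum in its Eq. (35) accordingly has $d$ terms, but its Eq. (36) counts only $d-1$.

Our bound implies the version with the count restored. Assume $\tilde\alpha\ge0$, as the signal estimate in [7, Eq. (31)] implicitly does. Using $f(s+t)\le f(s)+f(t)$ and then concavity,

$$B\;\le\;\tilde B+\frac\delta d f(\epsilon h_v)\;\le\;\frac\delta d\left[f(\tilde\alpha h_v)+d\,f\!\left(\frac{\epsilon\,\mathrm{Tr}\,C^{-1}}{d}\right)\right]. \tag{11}$$

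In this range the printed bound needs a correction of at most $\delta/d$, so its qualitative message is unaffected.

The estimate that precedes the miscount, [7, Eqs. (31) and (35)], also follows directly. It is Corollary 4.2 applied to $\bar D=\tilde\alpha vv^T+\sum_{j=1}^d\epsilon\,u_ju_j^T$, where the $u_j$ form an orthonormal eigenbasis of $C$.

## 6 DISCUSSION AND CONCLUSIONS

**What Became Simpler.** The whole proof of saturation consists of identity (5), a choice of first basis vector, and one scalar fraction. It assumes no inverse-update formula, and no divergent terms have to cancel. Approximate clones then need no second calculation, no noise-augmented matrices, and no separate estimates for signal and noise.

**Relation to Earlier Proofs.** The rating, Theorem 4.1, the cluster model and the use of concavity on the noise term are due to Kaisers et al. [7]. The closest precursor of our argument is their Eq. (32), which is (6) for the eigenbasis of $C$. Our change is to use a conjugate basis adapted to the clone, which stays conjugate after the update. Conjugate bases and identity (5) are classical in the solution of linear systems [4, 6]. That leverage does not increase when data are added is also standard; Cohen, Musco and Musco [3] prove a version with data-dependent regularization. The inequality for expected inverses in Appendix A is due to Groves and Rothenberg [5].

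**Relation to Other Clone-Robust Methods.** Nash Averaging [1] and Deviation Ratings [9] obtain invariance to exact clones from the score table alone. Berriaud and Wattenhofer [2] axiomatize clone-robust weights in metric spaces, and Lin and Lin [8] weight benchmarks by inverse kernel density. These works concern other aggregation rules, to which our results do not directly apply.

**Limitations.** The cluster bounds assume a common reward, as in [7]. For sampled clusters, $B$ bounds the mean absolute shift, and an individual draw can exceed it (Appendix A.2).

**Conclusion.** The Spectral Average Rating saturates under duplication because copies of a prompt reach only one of its $d$ Rayleigh quotients. This observation proves the exact theorem and, applied $d$ times, gives the corrected bound for the expected update of a symmetric cluster.

## REFERENCES

[1] David Balduzzi, Karl Tuyls, Julien Perolat, and Thore Graepel. 2018. Re-evaluating Evaluation. In *Advances in Neural Information Processing Systems*, Vol. 31.

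[2] Damien Berriaud and Roger Wattenhofer. 2026. Clone-Robust Weights in Metric Spaces: Handling Redundancy Bias in Benchmark Aggregation. In *Proc. AAMAS 2026*. arXiv:2502.03576.

[3] Michael B. Cohen, Cameron Musco, and Christopher Musco. 2017. Input Sparsity Time Low-Rank Approximation via Ridge Leverage Score Sampling. In *Proc. SODA 2017*. arXiv:1511.07263.

[4] Leslie Fox, Harry D. Huskey, and James H. Wilkinson. 1948. Notes on the Solution of Algebraic Linear Simultaneous Equations. *Quarterly Journal of Mechanics and Applied Mathematics* 1, 149–173.

[5] Theodore Groves and Thomas Rothenberg. 1969. A Note on the Expected Value of an Inverse Matrix. *Biometrika* 56, 3, 690–691.

[6] Magnus R. Hestenes and Eduard Stiefel. 1952. Methods of Conjugate Gradients for Solving Linear Systems. *Journal of Research of the National Bureau of Standards* 49, 6, 409–436.

[7] Michael Kaisers, Ian Gemp, Marc Lanctot, Kate Larson, and Georgios Piliouras. 2026. Spectral Ratings: Recovering Semantic Capability from Biased Benchmarks. In *Proc. of the Adaptive and Learning Agents Workshop (ALA 2026)*.

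[8] Jhen-Ke Lin and Hong-Yun Lin. 2026. Balance of Benchmarks: Evidence Retention and Multiplicity-Aware Model Comparison. arXiv:2608.30044.

[9] Luke Marris, Siqi Liu, Ian Gemp, Georgios Piliouras, and Marc Lanctot. 2025. Deviation Ratings: A General, Clone-Invariant Rating Method. arXiv:2502.11645.

[10] Jack Sherman and Winifred J. Morrison. 1950. Adjustment of an Inverse Matrix Corresponding to a Change in One Element of a Given Matrix. *Annals of Mathematical Statistics* 21, 1, 124–127.

## A BOUNDS FOR SAMPLED CLUSTERS

We prove Proposition 4.4 by comparing the sampled update with its expectation, and then show that the expectation cannot be dropped.

### A.1 Proof of the Mean Bound

Put $X=C+D$ and $Y=\mathbb{E}X=C+\bar D$. All expectations below exist, because $C\preceq X\preceq C+MI$.

The matrix $R=rC-A$ is unchanged by (2), and $d\bar\lambda=dr-\mathrm{Tr}(C^{-1}R)$. Hence

$$d\,\Delta(D)=\mathrm{Tr}\big((C^{-1}-X^{-1})R\big). \tag{12}$$

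The proof of Corollary 4.2 shows that adding prompts increases no leverage. So $C^{-1}-X^{-1}$ is positive semidefinite, and can be written as $\sum_jp_jp_j^T$. By (3), $|p_j^TRp_j|\le\delta\,p_j^TCp_j$. Summing over $j$ gives

$$d\,|\Delta(D)|\le\delta\,\mathrm{Tr}\big((C^{-1}-X^{-1})C\big). \tag{13}$$

Next, taking expectations in

$$0\preceq(X^{-1}-Y^{-1})\,X\,(X^{-1}-Y^{-1})=X^{-1}-2Y^{-1}+Y^{-1}XY^{-1}$$

gives $\mathbb{E}[X^{-1}]\succeq Y^{-1}$, the inequality of [5]. Since $C$ is positive definite, (13) yields

$$\mathbb{E}|\Delta(D)|\le\delta\cdot\frac1d\mathrm{Tr}\big((C^{-1}-Y^{-1})C\big). \tag{14}$$

Finally, consider the instance with the same $C$ but with $A=0$ and $r=1$. It has $R=C$, the same leverages, and largest prediction error $1$. By (12) applied to $\bar D$, the factor multiplying $\delta$ in (14) is the shift $\Delta(\bar D)$ of this instance. Theorem 4.3 bounds it by $\frac1d[f(\alpha h_v)+(d-1)f(\epsilon\bar h)]$, so $\mathbb{E}|\Delta(D)|\le B$. □

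### A.2 Individual Draws

Use the benchmark of Section 5.1 with $d=M=2$. Let $z_1,z_2$ be independent, each equal to $v$ with probability $1-\sigma^2$ and otherwise equal to $\pm e_2$ with a fair sign. For $0<\sigma^2<1$, the outcome $D=I$ has positive probability and gives $\Delta(D)=\frac23-\frac12=\frac16$. As $\sigma\to0$, however, $B\to\frac14f(1)=\frac18$. For small $\sigma>0$, some draws therefore exceed $B$.
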